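# The Price of Weak Exploration in Randomized Least Squares Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized Least Squares Policy Optimization (RLSPO) explores by taking the largest of $M$ Gaussian perturbations of its value estimates. Its existing analysis needs enough noise to make these estimates optimistic. We ask what its regret is at an arbitrary noise level, including no noise and plain Thompson Sampling ($M=1$). In linear kernel MDPs with $A$ actions, horizon $H$ and $K$ episodes, we prove that the regret is at most $A^{H(H+1)/4}\sqrt K$, up to polynomial and logarithmic factors, with no coverage or mixing assumption. The quadratic exponent is exact: it is attained with two-dimensional features, for every step size, and for every noise variance when $M=1$. It is caused by sharing one step size across the horizon. We determine the exponent for every nondecreasing sequence of step sizes and show that a geometric sequence lowers it to $H/2$. The upper bound extends to any policy evaluation method with small on-policy squared error.

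## 1. Introduction

Regret bounds for policy optimization usually rest on optimism. OPPO (Cai et al., 2020) adds a bonus to a least squares estimate of the action-value function. RLSPO (Ishfaq et al., 2021) replaces the bonus by the maximum of $M$ Gaussian samples, with a prescribed variance and a prescribed $M$. The experiments in that paper, however, vary the variance over four orders of magnitude and report little sensitivity to it or to $M$. This raises a question that optimism cannot answer:

*What is the regret of RLSPO when its noise is too weak to be optimistic?*

The exponential weights update explores a little by itself, because it abandons actions slowly. For contextual bandits this is enough for nearly optimal regret (Attias et al., 2026). In an MDP, the uniform policy plays any given action sequence with probability $A^{-H}$, which suggests regret $\sqrt{A^HK}$. We show that the rate $\sqrt K$ is right but the constant is far larger. While the policy is learning the later steps, it suppresses optimal actions at the earlier steps, and these losses multiply along a trajectory.

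Our contributions are the following.

- For step sizes $\alpha_1\le\dots\le\alpha_H$, we prove a regret bound proportional to $\sqrt{A^\gamma K\alpha_H/\alpha_1}$, where $\gamma=\sum_{h\le j}\alpha_h/\alpha_j$. It holds at every noise level and also controls the last policy.
- We prove a lower bound for RLSPO itself with the same exponent $\gamma$. Its dependence on the noise is only through the mean of the largest sample, which is zero when $M=1$.
- We deduce that equal step sizes cost $A^{H(H+1)/4}$, while the best nondecreasing step sizes cost about $A^{H/2}(e\log A)^{(H-1)/2}$.

## 2. Background

We write $A=|\mathcal A|\ge2$ and $T=HK$. The letter $C$ denotes absolute constants that may change between occurrences. Notation for episodic MDPs is in Appendix A.

### 2.1. Linear Function Approximation in RL

**Assumption 2.1** (Linear kernel MDP). There are known feature maps $\psi,\varphi$ of dimension at most $d$, and unknown vectors $\mu_h,w_h$ of norm at most $\sqrt d$, such that
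$$\mathbb P_h(s'|s,a)=\langle\psi(s,a,s'),\mu_h\rangle,\qquad r_h(s,a)=\langle\varphi(s,a),w_h\rangle .$$
Moreover, $\|\varphi(s,a)\|_2\le1$, and $\|\int\psi(s,a,s')V(s')\,ds'\|_2\le\sqrt dH$ for every $V:\mathcal S\to[0,H]$.

Observed rewards lie in $[0,1]$ and have mean $r_h$. Initial states are i.i.d. Ishfaq et al. (2021) instead state their model with adversarial initial states and deterministic rewards, and mention random rewards as an extension.

## 3. Algorithm

We study RLSPO with a possibly different step size at each step. A *profile* is a sequence $0<\omega_1\le\dots\le\omega_H=1$, and the step sizes are $\alpha_h=\alpha\omega_h$. The original algorithm has $\omega\equiv1$.

**Policy Improvement Step.** The policy $\pi^1$ is uniform, and
$$\pi_h^{k+1}(\cdot|s)\propto\pi_h^k(\cdot|s)\exp\{\alpha_hQ_h^k(s,\cdot)\}.\tag{3.1}$$

**Policy Evaluation Step.** Set $V_{H+1}^k=0$. For $h=H,\dots,1$, let $\phi_h^k(s,a)=\int\psi(s,a,s')V_{h+1}^k(s')\,ds'$. Two ridge regressions with penalty $1$ are run on episodes $i<k$. The first regresses $V_{h+1}^i(s_{h+1}^i)$ on $\phi_h^i(s_h^i,a_h^i)$, giving an estimate $\widehat\mu_h^k$ and a regularized Gram matrix $\Sigma_h^k$. The second regresses the rewards on $\varphi(s_h^i,a_h^i)$, giving $\widehat w_h^k$ and $\Lambda_h^k$.

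**Optimistic Sampling.** Draw fresh independent vectors $\xi_j\sim\mathcal N(0,\sigma_1^2(\Sigma_h^k)^{-1})$ and $\xi_j'\sim\mathcal N(0,\sigma_2^2(\Lambda_h^k)^{-1})$ for $j\in[M]$. Set
$$Q_h^k=\operatorname{clip}_{[0,H-h+1]}\Big(\max_j\langle\varphi,\widehat w_h^k+\xi_j'\rangle+\max_j\langle\phi_h^k,\widehat\mu_h^k+\xi_j\rangle\Big),\qquad V_h^k=\langle Q_h^k,\pi_h^k\rangle_{\mathcal A}.$$
We allow any $\sigma_1,\sigma_2\ge0$ and $M\ge1$, and write $\sigma=\max(\sigma_1,\sigma_2)$. Given the past, $Q^k$ is independent of the $k$-th trajectory.

## 4. Main Result

Both of our bounds depend on the profile through
$$\gamma_h=\sum_{j=h}^H\frac{\omega_h}{\omega_j},\qquad\gamma=\sum_{h=1}^H\gamma_h,\qquad\mathcal C(\omega)=\frac{A^\gamma}{\omega_1}.$$
Note that $H\le\gamma\le H(H+1)/2$.

**Theorem 4.1** (Upper bound). Let $\iota=\log(2dMT)$, $\bar{\mathcal E}=H^3d(H^2d+\sigma^2)\iota^2$ and $\alpha=\sqrt{\log(eA)/(\omega_1HKA^\gamma\bar{\mathcal E})}$. Under Assumption 2.1,
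$$\mathbb E\,\mathrm{Regret}(K)\le CH^3\iota\sqrt{d(H^2d+\sigma^2)\log(eA)}\cdot\sqrt{\mathcal C(\omega)K}.$$
The expected suboptimality of the last policy $\pi^K$ is at most $1/K$ times the same bound.

**Theorem 4.2** (Lower bound). Let $H\ge2$, and let $b=\sigma_2\,\mathbb E\max_{j\le M}Z_j$ for independent standard Gaussians $Z_j$. Put
$$X=HM(2+\sigma)\,\mathcal C(\omega),\qquad K_0=X^{CH}(2M)^{C\sigma^2}.$$
For every $K\ge K_0$ and every $\alpha>0$, there is a linear kernel MDP with $d\le2$, at most $4H$ states and a fixed initial state on which
$$\mathbb E\,\mathrm{Regret}(K)\ge e^{-C(1+b^2)}\,(1-1/A)^{H/2}\sqrt{\mathcal C(\omega)K}.$$

Thus $\sqrt{\mathcal C(\omega)}$ is the price of weak exploration. The factor $(1-1/A)^{H/2}$ is at least $1/2$ when $A\ge H$, and is always at least $2^{-H/2}$. The logarithm in Theorem 4.1 does not obscure the comparison, because $\log K_0$ is polynomial in $H$, $\sigma$, $\log A$, $\log M$ and $\log(1/\omega_1)$.

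**Corollary 4.3.** Equal step sizes give $\mathcal C(\omega)=A^{H(H+1)/2}$. Over all profiles,
$$A^H(e\log A)^{H-1}\le\min_\omega\mathcal C(\omega)\le A^H\big(e\log(eA)\big)^{H-1},$$
and the profile $\omega_h=(\log(eA))^{h-H}$ satisfies the upper bound.

**Remark 4.4.** When $M=1$ we have $b=0$, so no fixed variance improves the exponent of the noiseless algorithm. For general $M$ and equal step sizes, $b$ must be at least of order $H\sqrt{\log A}$ before the constant can become polynomial.

**Remark 4.5.** The upper bound needs little from the linear model. Given a finite class $\mathcal M$ containing the true MDP, one can average the functions $Q_h^{\pi^k}$ of its members by exponential weights on their squared errors against observed returns. Proposition 4.8 then gives regret $\mathrm{poly}(H,\log A)\sqrt{\mathcal C(\omega)K\log(2|\mathcal M|)}$; see Appendix D.3. An $A$-ary tree encodes a bandit with $A^H$ arms and has $\log|\mathcal M|=H\log A$. On it, every algorithm has regret $\Omega(\sqrt{A^HK})$ for $K\ge A^H$ (Auer et al., 2002). For fixed $H$, geometric step sizes therefore achieve the best power of $A$ available to any algorithm on general classes.

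### 4.1. Proof and key lemmas

We measure evaluation error only where the current policy goes.

**Definition 4.6** (On-policy error). Let $e_h^k=Q_h^k-Q_h^{\pi^k}$, and define
$$\varepsilon_h^k(s)=\mathbb E_{\pi^k}\Big[\sum_{j\ge h}e_j^k(s_j,a_j)^2\,\Big|\,s_h=s\Big],\qquad\mathcal E_h^n(s)=H^2+\sum_{k\le n}\varepsilon_h^k(s).$$
Let $\mathcal E$ be the average of $\mathcal E_1^K(s)$ over the initial state.

The next two statements are deterministic. They hold for (3.1) with *arbitrary* functions $Q_h^k$ taking values in $[0,H]$, provided $\alpha\le H^{-2}$. The first says that the value lost in an update is quadratic in the error.

**Lemma 4.7.** For all $h,k,s$, we have $V_h^{\pi^{k+1}}(s)\ge V_h^{\pi^k}(s)-\alpha\varepsilon_h^k(s)$.

**Proposition 4.8.** In every episodic MDP,
$$\mathrm{Regret}(K)\le\frac{H\log(eA)}{\alpha\omega_1}+11\,\alpha KH^2A^\gamma\mathcal E .$$

Errors can drive the probability of an optimal action to zero, so we cannot bound that probability from below for all time. We show that it stays above roughly $A^{-\gamma_h}$ *until the first time the policy is nearly optimal at that state*. After that time, Lemma 4.7 preserves the value whether or not the action is still played.

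For RLSPO, the total on-policy error is polylogarithmic in $K$.

**Lemma 4.9.** Under Assumption 2.1, RLSPO satisfies $\mathbb E\,\mathcal E\le C\bar{\mathcal E}$.

For the lower bound, we place an uncertain reward at the end of a path. Each step along the path usually drops the agent into a combination lock. Once solved, the lock is exactly as good as a safe alternative. While it is being solved, the log-odds of following the path at step $h$ fall by $(\gamma_h-1)\log A$, and nothing restores them. The uncertain reward is then sampled so slowly that the policy can commit to a wrong estimate of it.

## 5. Conclusion and future work

RLSPO has $\sqrt K$ regret at every fixed noise level, and we have identified how the constant depends on the number of actions, the horizon and the step sizes. Without optimism that constant is exponential in $H^2$, and increasing the step size along the horizon makes it exponential in $H$. We do not claim that the polynomial factors in $d$ and $H$ are sharp. The exact regret for $K<K_0$ and the case of non-monotone profiles remain open.

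## A. Background in Episodic Reinforcement Learning

The values of a policy satisfy $Q_h^\pi=r_h+\mathbb P_hV_{h+1}^\pi$, $V_h^\pi=\langle Q_h^\pi,\pi_h\rangle_{\mathcal A}$ and $V_{H+1}^\pi=0$. Write $g_h^k=V_h^*-V_h^{\pi^k}\ge0$ and
$$\mathrm{Regret}(K)=\sum_{k=1}^K\mathbb E_{s_1}\,g_1^k(s_1).$$

The model prediction error is $l_h^k=r_h+\mathbb P_hV_{h+1}^k-Q_h^k$. Subtracting the two Bellman recursions gives
$$e_h^k(s,a)=-\mathbb E_{\pi^k}\Big[\sum_{j\ge h}l_j^k(s_j,a_j)\,\Big|\,s_h=s,\,a_h=a\Big].\tag{A.1}$$
Since $r_h+\mathbb P_hV_{h+1}^k\in[0,H-h+1]$, clipping can only decrease $|l_h^k|$, and $|l_h^k|\le H$.

## B. Related Work

**Optimistic policy optimization.** With sufficient optimism, regret in linear kernel MDPs is polynomial in $d$ and $H$ (Cai et al., 2020; Ishfaq et al., 2021; He et al., 2022). Our results concern the regime those analyses exclude. Kitamura et al. (2026) analyze randomized linear bandits through optimism in expectation, which is what our parameter $b$ measures.

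**Policy optimization without bonuses.** The closest result is that of Attias et al. (2026). They remove the bonus of Levy & Mansour (2026) and obtain $\widetilde O(\sqrt{AK\log|\mathcal F|})$ regret for contextual bandits with offline regression over a class $\mathcal F$. This is the case $H=1$, where $\gamma=1$.

For MDPs, Li & Lan (2023) obtain $\widetilde O(\epsilon^{-2})$ sample complexity, assuming uniform mixing and a lower bound on the visitation of every state. One of their bounds is exponential in the effective horizon. Hu et al. (2022) drop uniform mixing and obtain $\widetilde O(\epsilon^{-16})$ in finite-state linear MDPs with an irreducible optimal policy. In the episodic setting, we obtain the $\sqrt K$ rate on general state spaces with no such assumption. We know of no earlier determination of the exponent, or of its dependence on the step sizes.

**Borrowed ideas.** An induction that alternates between evaluation accuracy and the probability of optimal actions appears in Hu et al. (2022) and Li & Lan (2023). Monotone improvement under exact evaluation is standard (Agarwal et al., 2021), and Hu et al. give a version with sup-norm errors. Learning later steps first is the principle behind Bagnell et al. (2003) and Klein et al. (2024). Slow downstream learning also suppresses optimal actions in the construction of Li et al. (2021) for exact softmax gradient ascent. Banihashem et al. (2023) prove failure probabilities of the form $e^{-O(b^2)}$ for insufficiently optimistic bandit agents.

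## C. Concentration Bounds

*Proof of Lemma 4.9.* By (A.1), Jensen's inequality and the conditional independence of $Q^k$ and the $k$-th trajectory,
$$\mathbb E\,\mathcal E\le H^2+H^2\,\mathbb E\sum_{k,h}l_h^k(s_h^k,a_h^k)^2.$$
Below, features are evaluated at $(s_h^k,a_h^k)$. All Gram matrices have log-determinant at most $Cd\iota$. By Lemma F.2, with probability at least $1-1/(2K)$, for all $k,h$,
$$\|\widehat\mu_h^k-\mu_h\|_{\Sigma_h^k}+\|\widehat w_h^k-w_h\|_{\Lambda_h^k}\le CH\sqrt{d\iota}.$$

Condition on the past, the current trajectory and the noise at later steps. Then $\langle\phi_h^k,\xi_j\rangle$ is a centered Gaussian with standard deviation $\sigma_1\|\phi_h^k\|_{(\Sigma_h^k)^{-1}}$, and similarly for $\langle\varphi,\xi_j'\rangle$. With probability at least $1-1/(2K)$, all $2MT$ of these variables lie within $C\sqrt\iota$ standard deviations of zero.

On both events,
$$l_h^k(s_h^k,a_h^k)^2\le C(H^2d+\sigma^2)\iota\Big(\min\{1,\|\phi_h^k\|^2_{(\Sigma_h^k)^{-1}}\}+\min\{1,\|\varphi\|^2_{(\Lambda_h^k)^{-1}}\}\Big).$$
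By Lemma F.2, the sum over $k,h$ is at most $CHd(H^2d+\sigma^2)\iota^2$. The failure events add at most $H^3$ to its expectation. ∎

## D. Regret Bound

### D.1. Proof of Lemma 4.7

Fix a step $j$ and a state. Write $q=Q_j^{\pi^k}$, $\widehat q=Q_j^k$ and $p_t\propto\pi_j^ke^{t\widehat q}$ for $0\le t\le\alpha_j$. Since $p_t\le e^{\alpha H}\pi_j^k$,
$$\frac d{dt}\langle p_t,q\rangle=\mathrm{Cov}_{p_t}(q,\widehat q)\ge-\tfrac14\mathrm{Var}_{p_t}(\widehat q-q)\ge-\tfrac14e^{\alpha H}\langle\pi_j^k,(e_j^k)^2\rangle .$$
Integrate in $t$ and substitute into Lemma F.1 with $\pi'=\pi^{k+1}$ and $\pi=\pi^k$. The law of $s_j$ under $\pi^{k+1}$ is at most $e^{\alpha H(H-1)}$ times its law under $\pi^k$. The total loss is therefore at most $\frac\alpha4e^{\alpha H^2}\varepsilon_h^k(s)\le\alpha\varepsilon_h^k(s)$. ∎

### D.2. Proof of Proposition 4.8

Let $\eta=H^{-2}$ and $L_{H+1}=W_{H+1}=0$, and define
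$$L_h=L_{h+1}+\frac{\log A+\eta}{\alpha_h},\qquad\kappa_h=e^{-\alpha_hL_h}=(Ae^\eta)^{-\gamma_h},\qquad W_h=\frac{W_{h+1}+2\alpha/\eta}{\kappa_h}.$$
We prove by backward induction on $h$ that, for every state $s$ and every $n$,
$$\sum_{k\le n}g_h^k(s)\le L_h+nW_h\,\mathcal E_h^n(s).\tag{D.1}$$
The case $h=H+1$ is trivial. Fix $h,s,n$ and an optimal action $a^*$ at $(h,s)$. Abbreviate
$$g_k=g_h^k(s),\qquad p_k=\pi_h^k(a^*|s),\qquad E=\mathcal E_h^n(s),\qquad t=(W_{h+1}+\alpha/\eta)E/\kappa_h .$$
Let $m\in\{0,\dots,n\}$ be maximal such that $g_k\ge t$ for all $k\le m$.

**Episodes up to $m$.** Hoeffding's lemma, applied to the normalizing constant in (3.1), gives
$$\log\frac{p_{k+1}}{p_k}\ge\alpha_h\big(Q_h^k(s,a^*)-\langle\pi_h^k,Q_h^k\rangle(s)\big)-\frac{\alpha_h^2H^2}8 .$$
The true advantage of $a^*$ is $g_k-\mathbb P_hg_{h+1}^k(s,a^*)$. The error in the estimated advantage satisfies
$$p_k\big(e_h^k(s,a^*)-\langle\pi_h^k,e_h^k\rangle(s)\big)^2\le\mathrm{Var}_{\pi_h^k(\cdot|s)}(e_h^k)\le\varepsilon_h^k(s).$$
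Hence
$$\log\frac{p_{k+1}}{p_k}\ge\alpha_h\Big(g_k-\mathbb P_hg_{h+1}^k(s,a^*)-\sqrt{\varepsilon_h^k(s)/p_k}\Big)-\frac{\alpha_h^2H^2}8.\tag{D.2}$$

Suppose that $j\le m$ and $p_1,\dots,p_j\ge\kappa_h$. Since $\varepsilon_h^k(s)\ge p_k\,\mathbb P_h\varepsilon_{h+1}^k(s,a^*)$, we have $\mathbb P_h\mathcal E_{h+1}^j(s,a^*)\le E/\kappa_h$. Then (D.1) at step $h+1$ yields
$$\sum_{k\le j}\mathbb P_hg_{h+1}^k(s,a^*)\le L_{h+1}+jW_{h+1}E/\kappa_h .$$
By Cauchy–Schwarz, the AM–GM inequality and $E\ge H^2$,
$$\alpha_h\sum_{k\le j}\sqrt{\frac{\varepsilon_h^k(s)}{p_k}}+\frac{j\alpha_h^2H^2}8\le\alpha_h\sqrt{\frac{jE}{\kappa_h}}+\frac{j\alpha_h^2E}8\le\eta+\frac{j\alpha_h\alpha E}{\eta\kappa_h}.$$
Summing (D.2) and using $p_1=1/A$, we obtain
$$\log p_{j+1}\ge\alpha_h\sum_{k\le j}(g_k-t)-\alpha_hL_h.\tag{D.3}$$
The sum is nonnegative, so $p_{j+1}\ge\kappa_h$. As $p_1\ge\kappa_h$, induction on $j$ shows that (D.3) holds at $j=m$. Since $p_{m+1}\le1$, it follows that $\sum_{k\le m}g_k\le L_h+mt$.

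**Episodes after $m$.** If $m<n$, then $g_{m+1}<t$. Lemma 4.7 gives $g_k\le t+\alpha E$ for $m<k\le n$. Because $t+\alpha E\le W_hE$, this proves (D.1).

Finally, $L_1\le H\log(eA)/(\alpha\omega_1)$. Using $\kappa_h\le1/2$ and $\eta\gamma\le1$,
$$W_1=\frac{2\alpha}\eta\sum_{h=1}^H\prod_{j\le h}\kappa_j^{-1}\le4\alpha H^2(Ae^\eta)^\gamma\le11\alpha H^2A^\gamma .$$
Average (D.1) over the initial state. ∎

### D.3. Proofs of Theorem 4.1 and Its Consequences

*Proof of Theorem 4.1.* The stated bound equals $C\alpha KH^2A^\gamma\bar{\mathcal E}$. If $\alpha>H^{-2}$, it exceeds $HK$ and both claims are trivial. Otherwise, combine Proposition 4.8 with Lemma 4.9. By Lemma 4.7, the suboptimality of $\pi^K$ is at most $\mathrm{Regret}(K)/K+\alpha\mathcal E$, which gives the second claim. ∎

*Proof of Corollary 4.3.* Equal step sizes have $\gamma_h=H-h+1$. In general, let $\rho_h=\omega_h/\omega_{h+1}$. Then $\gamma\ge H+\sum_{h<H}\rho_h$, so $e^x\ge ex$ gives
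$$\mathcal C(\omega)\ge A^H\prod_{h<H}\frac{A^{\rho_h}}{\rho_h}\ge A^H(e\log A)^{H-1}.$$
If every $\rho_h$ equals $1/\log(eA)$, a geometric sum gives $\gamma_h\le1+1/\log A$ for $h<H$. Hence $A^\gamma\le A^He^{H-1}$. ∎

For Remark 4.5, the square loss on $[0,H]$ is $1/(2H^2)$-exp-concave. At each step, the weighted average therefore has excess loss at most $2H^2\log|\mathcal M|$ (Cesa-Bianchi & Lugosi, 2006, Chapter 3). The true model predicts the conditional mean of the return, so $\mathbb E\,\mathcal E\le H^2+2H^3\log|\mathcal M|$. Now tune $\alpha$ in Proposition 4.8.

## E. Lower Bound

Define
$$\Gamma=\prod_{h=1}^H\big(1+(A-1)A^{\gamma_h-1}\big),\qquad\text{so that}\qquad(1-1/A)^HA^\gamma\le\Gamma\le A^\gamma .$$
We prove the lower bound $e^{-C(1+b^2)}\sqrt{\Gamma K/\omega_1}$. Let $\alpha_0=X^{-C_0H}$, where $C_0$ is a sufficiently large absolute constant. Exponents hidden in $X^{O(1)}$ are absolute and do not depend on $C_0$. The constant in $K_0$ is chosen after $C_0$. Note that $A^H\le X$ and $1+b\le X$.

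### E.1. Instances with a Hidden Reward

The states at step $h$ are among $x_h,y_h,u_h,v_h$. The initial state is $x_1$, and the last layer is absorbing. Rewards vanish before step $H$. At $x_H$, some actions are *hidden* and pay $\mathrm{Bernoulli}(\theta)$, while the others pay $1/2$. Every other pair at step $H$ pays a deterministic reward in $\{1/4,1/2\}$.

We take $\psi=\mathbb P$ and $\mu_h=1$. We take $\varphi=0$ before the last layer, $\varphi=(0,1)$ on hidden pairs, and $\varphi=(r,0)$ on the remaining pairs, where $r$ is the reward. With $w_h=(1,\theta)$, Assumption 2.1 holds for $d=2$, and the features do not depend on $\theta$.

Both constructions below have two further properties.

1. From any pair before step $H$, any policy reaches $x_H$ with probability at most $1/2$.
2. Some policy visits a hidden pair with probability $\bar p$ and otherwise earns $1/2$.

We let the algorithm run forever with its fixed step sizes.

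**Lemma E.1.** On an event $\mathcal G$ of probability at least $0.99$, $|l_h^k|\le X^{O(1)}k^{-1/3}$ for all $k,h$ and all non-hidden pairs of layer $h$.

*Proof.* With probability at least $0.99$, the following hold for all $k,h$:

- the standardized Gaussian samples of episode $k$ have magnitude at most $C\sqrt{\log(2HMk)}$;
- $|\widehat\mu_h^k-1|\le CH\sqrt{\log(2Hk)/\Sigma_h^k}$, by Lemma F.2;
- the diagonal matrix $\Lambda_H^k$ has first entry at least $k/C$, by property 1 and Azuma's inequality.

These give $|l_H^k|\le X^{O(1)}k^{-1/3}$. They give the same bound at step $h<H$ whenever $\Sigma_h^k\ge k/512$. Choose an integer $k_0=X^{O(1)}$ such that this bound is at most $1/(16H)$ for $k\ge k_0$.

We claim that the bound holds at step $h$ for $k\ge2^{H-h}k_0$. Assume this for all later steps. For $i\ge2^{H-h-1}k_0$, unrolling $V_{h+1}^i$ and using property 1 gives
$$\phi_h^i=\mathbb P_hV_{h+1}^i\ge\tfrac12\cdot\tfrac14-\tfrac1{16}=\tfrac1{16}.$$
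So $\Sigma_h^k\ge k/512$ for $k\ge2^{H-h}k_0$, proving the claim. For the remaining $k\le2^Hk_0=X^{O(1)}$, use $|l_h^k|\le H$. ∎

Let $\zeta_1,\zeta_2,\dots$ be the successive hidden rewards. Let $N_k$ be the number observed before episode $k$, and $\nu_k$ the probability that $\pi^k$ visits a hidden pair. Write $\chi$ for clipping to $[-1/2,1/2]$, and set
$$m_N=\frac{\zeta_1+\dots+\zeta_N}{N+1}-\frac12,\qquad f(N)=\mathbb E_Z\,\chi\Big(m_N+\frac{\sigma_2\max_jZ_j}{\sqrt{N+1}}\Big).$$
Let $D_k$ be the value of $Q_H^k-1/2$ at a hidden pair. Given the past, $D_k$ has mean $f(N_k)$.

Let $z_k$ be the log-odds of one hidden action against one non-hidden action at $x_H$. Then $z_1=0$, $|z_{k+1}-z_k|\le\alpha$, and on $\mathcal G$,
$$|z_{k+1}-z_k-\alpha D_k|\le\alpha X^{O(1)}k^{-1/3}.\tag{E.1}$$
Replacing $\nu_k$ by the indicator of a hidden visit shows that, for every $n$,
$$\mathbb E\sum_{k:N_k<n}\nu_k\le n,\qquad\mathbb E\sum_{k:N_k<n}\nu_k|f(N_k)|\le\sum_{N<n}\mathbb E|f(N)|.\tag{E.2}$$

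**Lemma E.2.** We have $|f(N)|\le|m_N|+b/\sqrt{N+1}$. If $m_N\le-x$ with $0\le x\le1/4$, and $\sigma_2/\sqrt{N+1}\le1/4$, then $f(N)\le-x/2+b/\sqrt{N+1}$.

*Proof.* Let $Y=\sigma_2Z_1/\sqrt{N+1}$. Since $\chi$ is nondecreasing and $1$-Lipschitz,
$$0\le f(N)-\mathbb E_Y\chi(m_N+Y)\le b/\sqrt{N+1}.$$
The map $m\mapsto\mathbb E\chi(m+Y)$ is odd and $1$-Lipschitz, which gives the first claim. For the second, use $\chi(Y-x)\le\chi(Y)-x\mathbf 1\{|Y|\le1/4\}$ and $\Pr(|Y|\le1/4)\ge1/2$. ∎

**Lemma E.3.** Suppose that under parameter $\theta$, $\sum_{k\ge1}\nu_k\le U$ with probability at least $0.6$, where $U$ is an integer and $\bar pK\ge2U$. Then under any $\theta'\in(1/2,1)$,
$$\mathbb E\,\mathrm{Regret}(K)\ge\frac{(\theta'-1/2)\,\bar pK}8\Big(1+\frac{(\theta-\theta')^2}{\theta'(1-\theta')}\Big)^{-10U}.$$

*Proof.* The expected number of hidden visits in episodes $k$ with $\sum_{i\le k}\nu_i\le U$ is at most $U$. By Markov's inequality, the event $\mathcal B=\{\sum_k\nu_k\le U,\ N_\infty\le10U\}$ has probability at least $1/2$ under $\theta$.

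This event is determined by $\zeta_1,\dots,\zeta_{10U}$ and by randomness whose law does not depend on $\theta$. Cauchy–Schwarz applied to the likelihood ratio gives
$$\tfrac14\le\Pr\nolimits_{\theta'}(\mathcal B)\Big(1+\frac{(\theta-\theta')^2}{\theta'(1-\theta')}\Big)^{10U}.$$
Under $\theta'$, property 2 shows that episode $k$ has regret at least $(\theta'-1/2)(\bar p-\nu_k)$. On $\mathcal B$ these terms sum to at least $(\theta'-1/2)\bar pK/2$. ∎

### E.2. The Main Construction

Assume $\alpha\le\alpha_0$. For $h<H$, the transitions are as follows.

| State | Action $1$ | Other actions |
|---|---|---|
| $x_h$ | $x_{h+1}$ with probability $p$, otherwise $y_{h+1}$ | $u_{h+1}$ |
| $y_h$ | $y_{h+1}$ | $v_{h+1}$ |
| $u_h$ | $u_{h+1}$ | $u_{h+1}$ |
| $v_h$ | $v_{h+1}$ | $v_{h+1}$ |

The only hidden pair is $(x_H,1)$. The state $u_H$ and the pair $(y_H,1)$ pay $1/2$. The state $v_H$ and the other actions at $y_H$ pay $1/4$. Always playing action $1$ gives property 2 with $\bar p=p^{H-1}$.

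With $\beta=1+b$, choose
$$t_0=\frac{16A^H\log(2AH^2)}{\omega_1},\qquad n=\big\lceil(32\beta(1+\sigma)\Gamma t_0)^2\big\rceil,\qquad\delta=\frac\beta{\sqrt n},\qquad t_1=\frac{2\log\Gamma}\delta,$$
$$\kappa=1600\,n\delta\alpha,\qquad\bar p=\Gamma\kappa .$$
The numbers $t_0,n,1/\delta,t_1$ are $X^{O(1)}$. By taking $C_0$ large, we can therefore make $\alpha^{1/3}$ and $p$ smaller than any prescribed absolute power of $1/X$. In particular, property 1 holds.

**Lemma E.4.** On $\mathcal G$:

1. if $\alpha k\le t_1$ and $z_k\ge-1$, then $\nu_k\ge\kappa/8$;
2. if $t_0\le\alpha k\le t_1$, then $\nu_k\le6\kappa e^{z_k}$.

*Proof.* At each state, actions $2,\dots,A$ have identical features and so identical probabilities. If $\lambda$ is the log-odds of action $1$ against action $2$, then action $1$ has probability $F(\lambda)=e^\lambda/(A-1+e^\lambda)$. We have $(\log F)'=1-F$, and both $F$ and $\log F$ are $1$-Lipschitz.

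Let $q_h^k=\prod_{j\ge h}\pi_j^k(1|y_j)$, with $q_{H+1}^k=1$. Then $V_h^{\pi^k}(y_h)=(1+q_h^k)/4$. By Lemma E.1 and (A.1), the difference $Q_h^k(\cdot,1)-Q_h^k(\cdot,2)$ equals $q_{h+1}^k/4$ at $y_h$, and equals $-(1-q_{h+1}^k)/4$ at $x_h$ for $h<H$, each up to an error $X^{O(1)}k^{-1/3}+Hp$.

Consequently, for $\alpha k\le t_1$, the log-odds at $y_h$ and at $x_h$ are within $\epsilon$ of
$$\lambda_h^k=\frac{\alpha_h}4\sum_{i<k}q_{h+1}^i\qquad\text{and}\qquad-\frac{\alpha_h}4\sum_{i<k}(1-q_{h+1}^i),$$
respectively. Here $\epsilon=X^{O(1)}(\alpha^{1/3}+p)$, and we may assume $\alpha\le\epsilon\le1/(2H^2t_1)$.

Write $\pm x$ for a term of magnitude at most $x$. The mean value theorem, applied to each increment of $\log F(\lambda_j^i)$, gives
$$\log F(\lambda_j^k)+\log A=\frac{\alpha_j}4\sum_{i<k}q_{j+1}^i\big(1-\pi_j^i(1|y_j)\pm2\epsilon\big).$$
Multiply by $\omega_h/\omega_j$ and sum over $j>h$, using the telescoping identity
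$$\sum_{j>h}q_{j+1}^i\big(1-\pi_j^i(1|y_j)\big)=1-q_{h+1}^i .$$
This shows that the log-odds at $x_h$, for $h<H$, equal
$$-(\gamma_h-1)\log A+\sum_{j>h}\frac{\omega_h}{\omega_j}\log\frac1{F(\lambda_j^k)}\pm\frac1{2H}.\tag{E.3}$$

The sum in (E.3) is nonnegative. Also $\pi_j^i(1|y_j)\ge F(-\epsilon)\ge e^{-\epsilon}/A$, so every $q_j^i$ is at least $A^{-H}/2$. When $\alpha k\ge t_0$, this gives $\lambda_j^k\ge\log(2AH^2)$. As $\log(1/F(\lambda))\le Ae^{-\lambda}$, the sum in (E.3) is then at most $1/(2H)$.

Now $\prod_{h<H}F(-(\gamma_h-1)\log A)=A/\Gamma$. Hence $\prod_{h<H}\pi_h^k(1|x_h)$ is at least $A/(e\Gamma)$, and it is at most $eA/\Gamma$ when $\alpha k\ge t_0$. Both claims follow from
$$\nu_k=\bar p\,F(z_k)\prod_{h<H}\pi_h^k(1|x_h),\qquad F(-1)\ge\frac1{eA},\qquad F(z)\le\frac{2e^z}A.\qquad∎$$

**Lemma E.5.** Under $\theta=1/2-8\delta$, we have $\sum_{k\ge1}\nu_k\le Cn$ with probability at least $0.6$.

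*Proof.* Since $\mathbb E|m_N|\le8\delta+1/\sqrt{N+1}$, Lemma E.2 gives $\sum_{N<n}\mathbb E|f(N)|\le10n\delta$. Consider the following events.

- $\sum_{k:N_k<n}\nu_k\le10n$ and $\sum_{k:N_k<n}\nu_k|f(N_k)|\le100n\delta$. By (E.2), each fails with probability at most $0.1$.
- $m_N\le-4\delta$ for all $N\ge n$. By the maximal inequality for the reverse martingale of sample means, this fails with probability at most $1/(64n\delta^2)\le1/64$. By Lemma E.2, it implies $f(N)\le-\delta$ for all $N\ge n$.
- $|\sum_{i<k}(D_i-f(N_i))|\le Ck^{2/3}$ for all $k$. By Azuma's inequality and a union bound, this fails with probability at most $0.01$.

With probability at least $0.6$, these events and $\mathcal G$ all hold, and we argue on their intersection. By (E.1) and the smallness of $\alpha$, for all $k$,
$$\Big|z_k-\alpha\sum_{i<k}f(N_i)\Big|\le X^{O(1)}\alpha^{1/3}(\alpha k)^{2/3}\le\frac\delta4(1+\alpha k).\tag{E.4}$$

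Let $\tau$ be the first episode with $N_\tau=n$. We claim that every $k\le\tau$ satisfies $\alpha k\le1/\delta$ and $|z_k|\le1$. Suppose this holds for all $i<k$. Since $1/\delta\le t_1$, Lemma E.4 gives $\nu_i\ge200n\delta\alpha$ for these $i$. The first pair of events then yields
$$\alpha(k-1)\le\frac1{20\delta},\qquad\alpha\sum_{i<k}|f(N_i)|\le\frac12 .$$
Together with (E.4), this proves the claim. In particular, $\tau$ is finite and $\alpha\delta\tau\le1$.

From episode $\tau$ on, $f(N_k)\le-\delta$. Applying (E.4) again gives
$$z_k\le2-\alpha\delta k/2\qquad\text{for all }k.$$

Split $\sum_k\nu_k$ at $\alpha k=t_0$ and $\alpha k=t_1$. Use Lemma E.4 in the middle range and $\nu_k\le\bar p\min\{1,e^{z_k}\}$ elsewhere. This gives
$$\sum_k\nu_k\le\frac{\Gamma\kappa t_0}\alpha+\frac{C\kappa}{\alpha\delta}+\frac{C\Gamma\kappa}{\alpha\delta}e^{-\delta t_1/2}\le Cn,$$
because $\kappa/(\alpha\delta)=1600n$, $\delta\Gamma t_0\le1$ and $e^{-\delta t_1/2}=1/\Gamma$. ∎

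### E.3. Proof of Theorem 4.2

Let $\alpha_*=(\omega_1\Gamma K)^{-1/2}$. We consider three ranges of the step size.

**Small steps: $\alpha\le\alpha_*$.** Take a deterministic MDP in which choosing action $1$ at the first step earns reward $1$ at every step, and any other first action earns nothing. It satisfies Assumption 2.1 with $d=1$, $\psi=\mathbb P$ and $\varphi=r$. While $(k-1)\alpha_1H\le1$, action $1$ has probability at most $e/(1+e)<3/4$. The regret is therefore at least
$$\tfrac14\min\{K,1/\alpha_1\}\ge\tfrac14\sqrt{\Gamma K/\omega_1}.$$

**Intermediate steps: $\alpha_*<\alpha\le\alpha_0$.** Use the main construction. Apply Lemma E.3 with $\theta=1/2-8\delta$, $\theta'=1/2+8\delta\le3/4$, and $U=\lceil Cn\rceil$ from Lemma E.5. The condition $\bar pK\ge2U$ holds because $\alpha K\ge\sqrt{K_0/\Gamma}$. Since $n\delta^2=\beta^2$, the expected regret is at least
$$\delta\bar pK\,e^{-Cn\delta^2}\ge e^{-C\beta^2}\Gamma\alpha K\ge e^{-C\beta^2}\sqrt{\Gamma K/\omega_1}.$$

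**Large steps: $\alpha>\alpha_0$.** Let all actions lead along $x_1,\dots,x_{H-1}$. The last transition goes to $x_H$ with probability $\bar p=\alpha_0$, and otherwise to $u_H$, which pays $1/2$. Let $\lfloor A/2\rfloor$ actions at $x_H$ be hidden. Then $\nu_k\ge\bar p/3$ when $z_k\ge0$, and $\nu_k\le\bar p\min\{1,e^{z_k}\}$ always.

Take $\theta=0$ and redefine $n=1+\lceil32\sigma^2\log(2M)\rceil$. Since $\mathbb E(\max_jZ_j)^+\le\sqrt{2\log(2M)}$, we have $f(N)\le-1/4$ for $N\ge n$. Let $\tau$ be the first episode with $N_\tau=n$, possibly infinite.

By (E.2), with probability at least $0.9$ we have $\sum_{k<\tau}\nu_k\le10n$. On this event, at most $30n/\bar p$ episodes before $\tau$ have $z_k\ge0$. If $\tau<\infty$, it follows that $z_\tau/\alpha\le1+30n/\bar p$.

Apply Azuma's inequality from time $\tau$, together with (E.1). Except on a further event of probability at most $0.02$, for all $j\ge0$,
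$$z_{\tau+j}/\alpha\le1+30n/\bar p-j/4+X^{O(1)}j^{2/3}\le32n/\bar p-j/8 .$$
Thus, with probability at least $0.6$,
$$\sum_k\nu_k\le10n+\bar p\,(256n/\bar p+2+8/\alpha)\le Cn .$$
For $K\ge K_0$, Lemma E.3 applies with $\theta'=3/4$. It gives expected regret at least $\alpha_0K\,4^{-Cn}$, which exceeds $\sqrt{\Gamma K/\omega_1}$. ∎

## F. Auxiliary Lemmas

**Lemma F.1** (Performance difference; Kakade & Langford, 2002). For any policies $\pi,\pi'$,
$$V_h^{\pi'}(s)-V_h^\pi(s)=\mathbb E_{\pi'}\Big[\sum_{j\ge h}\big\langle Q_j^\pi(s_j,\cdot),\pi_j'(\cdot|s_j)-\pi_j(\cdot|s_j)\big\rangle\,\Big|\,s_h=s\Big].$$

**Lemma F.2** (Abbasi-Yadkori et al., 2011, Theorem 2 and Lemma 11). Let $x_i$ be predictable vectors, with responses $\langle x_i,w\rangle$ plus conditionally $R$-sub-Gaussian noise. Let $G_k=I+\sum_{i<k}x_ix_i^\top$, and let $\widehat w_k$ be the ridge estimate with penalty $1$. For any $\delta\in(0,1)$, with probability at least $1-\delta$, for all $k$,
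$$\|\widehat w_k-w\|_{G_k}\le R\sqrt{\log\det G_k+2\log(1/\delta)}+\|w\|_2 .$$
Moreover, $\sum_{k\le K}\min\{1,\|x_k\|^2_{G_k^{-1}}\}\le2\log\det G_{K+1}$ holds deterministically.
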